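# Universality of Pessimistic Semivectorial Bilevel Linear-Quadratic Control Problems with Constant Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider pessimistic semivectorial bilevel control problems with linear dynamics and convex quadratic objectives, in which the leader chooses the final time and a control in a ball of $L_2$. The leader's objective is always a countable supremum of squared affine functionals. For properly efficient responses we prove a converse. One family of problems, with three followers, constant coefficients and a single real parameter, produces every such supremum for a scalar control, after minimization over finitely many auxiliary control components. Hence the value functions of the final time are exactly the nonnegative lower semicontinuous functions. Any $L_2$ function can be the first component of the unique optimal control, even for a strongly convex leader, provided the ball is large enough. Two followers do not suffice for the converse. For weakly efficient responses and a merely convex leader, however, two followers already allow any nonempty compact set of optimal final times, with all optimal controls unbounded on every interval.

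## 1 Introduction

Our purpose is to determine how far the analysis of Bonnel and Morgan [4] can be extended. In their model a leader announces a final time and a control. Several cooperating followers answer with a Pareto control of a multiobjective problem, and a pessimistic leader guards against the worst answer.

For linear-quadratic followers, the responses are computed in [4] for both weak and proper efficiency. The upper level conditions are obtained only for weak efficiency. When the final time is free, they also assume that the optimal control is continuous at that time. One could hope that, with constant coefficients and a convex leader, the conditions extend to proper efficiency and the continuity is automatic. We show that both hopes fail, and we describe exactly which value functions and projected solution sets occur.

The closest earlier results concern:

- existence for semivectorial bilevel control problems [3], and necessary conditions for pessimistic bilevel programs [7] and minimax control problems [10];
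- regularity at a single level: Sussmann [9] obtains controls analytic on an open dense set for analytic scalar-input control-affine systems, and shows that this fails for $C^\infty$ systems;
- static bilevel programs: Bolte, Le, Pauwels and Vaiter [2] represent lower semicontinuous functions using $C^\infty$ data, and semialgebraic functions using polynomial data;
- nonlinear differential equations whose solutions approximate every continuous function [8, 5].

In [2] and [9], arbitrary behavior comes from freely chosen smooth data. Here the data are constant matrices of fixed size, the dynamics are linear, the objectives are convex quadratic, and the representation is exact.

We first show that a segment of Pareto weights can test linear functional equations with affine changes of variable (Section 3). We then construct a universal system of such equations (Section 4) and apply it to the leader's problem (Section 5). Section 6 shows that the hypotheses are sharp.

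Three ideas are borrowed: realizing rational functions by passive networks [1], using prime exponents as counters [6], and storing a target in the digits of a real number [5].

## 2 Preliminaries and problem statement

We use the setting of [4, Sections 5.2 and 6.2], with initial time $0$. The leader chooses $\tau\in\mathcal T=[\underline t,\bar t]\subset\,]0,T[$ and a control $u$ with $m$ components. The joint control $v$ of the $p$ followers is unconstrained in $L_2$. The dynamics and objectives are

$$\dot x=Ax+B_lu+B_fv,\qquad x(0)=x_0,\tag{1}$$

$$J_i=x(\tau)^TQ_i^fx(\tau)+\int_0^\tau(x^TQ_ix+v^TR_iv)\,dt,\qquad i=1,\dots,p,\tag{2}$$

$$J_l=\int_0^\tau(u^TSu+v^TR_lv+x^TQ_lx)\,dt.\tag{3}$$

The matrices are continuous in $t$. Throughout the paper, those in (2) and (3) are symmetric and positive semidefinite. We distinguish two cases.

- For $\sigma=we$ (weak efficiency), all $R_i$ are positive definite, and $\Theta_{we}$ is the closed unit simplex.
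- For $\sigma=pe$ (proper efficiency), $R_1$ is positive definite, and $\Theta_{pe}$ is the relative interior of that simplex.

These are the hypotheses $(HLQP)_\sigma$ of [4]. By [4, Theorems 1 and 2], $\sum\theta_iJ_i$ has a unique minimizer for each $\theta\in\Theta_\sigma$, and these minimizers are exactly the followers' $\sigma$-responses.

Put $H=L_2(0,1)$ and identify $u|_{[0,\tau]}$ with $U=u(\tau\,\cdot)\in H^m$. Let $\hat J_l(\theta,\tau,U)$ be the value of (3) at the response of weight $\theta$. For a radius $R>0$, the pessimistic problem is

$$(PB)_\sigma\qquad \min_{\tau\in\mathcal T,\ \tau\|U\|^2\le R^2}\mathcal J(\tau,U),\qquad \mathcal J(\tau,U)=\sup_{\theta\in\Theta_\sigma}\hat J_l(\theta,\tau,U).$$

Its *value function* $\varphi(\tau)$ is the infimum for fixed $\tau$. Its *projected solution set* consists of the pairs $(\tau,U_1)$ for which $(\tau,U)$ is a solution.

DEFINITION 1. A *test* is a function $\alpha(\tau,U)=\langle\ell(\tau),U\rangle+c(\tau)$, where $\ell:\mathcal T\to H^m$ and $c:\mathcal T\to\mathbb R$ are norm continuous.

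**Proposition 1.** *For either value of $\sigma$:*

*(a) $\mathcal J=\sup_k\alpha_k^2$ for a sequence of tests $\alpha_k$;*

*(b) $\varphi:\mathcal T\to[0,+\infty]$ is lower semicontinuous;*

*(c) the projected solution set is nonempty and compact in $\mathcal T\times(H,\mathrm{weak})$, and its section at each $\tau$ is convex.*

*Proof.* After rescaling time, $\sum\theta_iJ_i$ is a coercive quadratic function of the followers' control. Its operator coefficients are norm continuous in $(\theta,\tau)$. So the response is a continuous affine map of $U$, depending norm continuously on $(\theta,\tau)$.

Taking square roots of the matrices in (3), we get $\hat J_l=\|Z_\theta(\tau,U)\|^2$, where $Z_\theta$ is a map of the same kind with values in a separable Hilbert space. For (a), use the tests $\langle Z_\theta,z\rangle$, with $\theta$ and the unit vector $z$ in countable dense sets.

The feasible set is compact when $H^m$ has its weak topology. Tests are continuous on this set, so $\mathcal J$ is lower semicontinuous there. It is also convex in $U$. This gives (b) and (c). $\square$

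## 3 The lower level problem

Let $Vf(r)=\int_0^rf$ for $f\in H$ and $0<r<1$. All elements of $H$, including $Vf$ and the constant function $\mathbf 1$, are extended by zero to $\mathbb R$.

DEFINITION 2. A *system* in the unknown $U\in H^m$ is a finite list of equations

$$\sum_jc_j(\tau)\,G_j\Big(\frac{r-b_j}{a_j}\Big)=0\quad\text{for almost every }r\in\mathbb R.\tag{4}$$

Here the sum is finite, $a_j\ne0$ and $b_j$ are real, $c_j$ is a real polynomial, and each $G_j$ is one of $U_i$, $VU_i$, $\mathbf 1$.

DEFINITION 3. A *network* consists of dynamics (1), two functionals $K_0,K_1$ of the form (2), and an output $y=c^Tx(\tau)$. All matrices are constant, and the control weight in $K_0$ is positive definite. For $0<s<1$, the *signal* $\xi(s,\tau,U)$ is the output at the minimizer of $K_0+s^2K_1$.

Completing the square shows that the minimizer of $K_0+s^2K_1+2\lambda y$ has output $\xi-\kappa\lambda$. The number $\kappa=\kappa(s,\tau)\ge0$ does not depend on $U$, $B_l$ or $x_0$, and we call it the *compliance*. Setting $B_l=0$ and $x_0=0$ makes the network *silent*: its signal becomes zero and its compliance is unchanged.

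We use two operations. First, we can juxtapose networks, add their costs and take the output $\sum c_jy_j$. The signal is then $\sum c_j\xi_j$.

Second, we can couple a network with a silent one, of output $y'$ and compliance $\kappa'$, by adding $(y+y')^2$ to $K_0$. Put $\lambda=y+y'$ at the optimum. The first order conditions give $y=\xi-\kappa\lambda$ and $y'=-\kappa'\lambda$. Hence

$$y+y'=\frac{\xi}{1+\kappa+\kappa'},\qquad -y'=\frac{\kappa'\xi}{1+\kappa+\kappa'}.\tag{5}$$

Let $\mathcal R$ be the ring of quotients of real polynomials in compliances, with everywhere positive denominator. Let $\mathcal M$ be the $\mathcal R$-module generated by all signals.

**Lemma 1.** *Every element of $\mathcal M$ becomes a signal after multiplication by some positive function of $(s,\tau)$.*

*Proof.* Call a finite list of functions realizable if one common positive factor turns all of them into signals. We may assume that the networks realizing the list have the same compliance. Indeed, we can juxtapose all of them, add their outputs, and silence all but the desired one.

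Now couple each network with the same silent network of compliance $\kappa'$. The denominators in (5) agree. Therefore the list remains realizable when we append the products of its members with $\kappa'$.

By iteration, any finite list of signals multiplied by monomials in compliances is realizable. To conclude, clear denominators and take a linear combination. $\square$

**Proposition 2.** *For every system there is a network such that, for each $\tau\in\mathcal T$, $U$ solves the system if and only if $\xi(s,\tau,U)=0$ for all $s\in\,]0,1[$.*

*Proof.* Consider the scalar dynamics and costs

$$\dot z=v+g,\quad z(0)=0,\qquad K_0=\int_0^\tau v^2,\qquad K_1=a^2\int_0^\tau z^2,$$

with output $z(\tau)$. The input $g$ is a component of $u$, the constant $1$, or an iterated primitive of one of these. Any additional states needed to generate $g$ carry no cost.

Put $k=as$. With the extra cost $2\lambda z(\tau)$, the optimality conditions are $\dot v=k^2z$ and $v(\tau)=-\lambda$. The derivative of $z\cosh kt-k^{-1}v\sinh kt$ is $g\cosh kt$. Thus the signal and compliance are

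$$\frac1{\cosh k\tau}\int_0^\tau g(t)\cosh kt\,dt,\qquad \kappa_a=\frac{\tanh k\tau}{k}\quad(\kappa_0=\tau).\tag{6}$$

The choice $K_0=K_1=\int v^2$ gives instead the compliance $\tau/(1+s^2)$.

Write $\omega=sτ$. It follows that $\mathcal R$ contains $\tau^{\pm1}$, $\omega^2$ and, for every real $a$,

$$\cosh 2a\omega=\frac{\kappa_a}{2\kappa_{2a}-\kappa_a},\qquad \frac{\sinh a\omega}{\omega}=\frac{a\kappa_a}{\tau}\cosh a\omega.$$

Let $G$ be $U_i$, $VU_i$ or $\mathbf 1$, and put $C_a(G)=\int_0^1G(r)\cosh(a\omega r)\,dr$. By (6), $C_a(G)$ and $C_a(VG)$ belong to $\mathcal M$. So does $\int_0^1G$, which is, up to a power of $\tau$, the final value of an uncontrolled state. The addition formula and integration by parts give

$$\int_{\mathbb R}G\Big(\frac{r-b}a\Big)\cosh\omega r\,dr
=|a|\cosh(b\omega)\,C_a(G)+|a|\frac{\sinh b\omega}{\omega}\Big(\omega\sinh(a\omega)\int_0^1G-a\omega^2C_a(VG)\Big).$$

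The right-hand side belongs to $\mathcal M$.

Translate the left-hand sides of (4) into disjoint intervals of $[0,+\infty[$, and let $\Phi$ be their sum. The system is equivalent to $\Phi=0$. We have shown that $\int\Phi(r)\cosh(\omega r)\,dr\in\mathcal M$.

This integral is entire in $\omega$. If it vanishes for $0<\omega<\tau$, the cosine transform of $\Phi$ vanishes, so $\Phi=0$. Lemma 1 completes the proof. $\square$

REMARK 1. Suppose that the $c_j$ are fixed, that the $a_j,b_j$ are affine in a parameter $\gamma$, and that each $a_j$ has constant sign. Then the same operations work for every $\gamma$. The network has fixed dimensions, and its matrices are polynomial in $\gamma$.

## 4 A universal system of functional equations

### 4.1 Operators defined by systems

Call a bounded linear operator $W$ on $H$ *definable* if there is a system in $(f,g,w)$, involving neither $\tau$ nor $\mathbf 1$, such that $g=Wf$ exactly when some $w$ completes $(f,g)$ to a solution. Here $w$ is a finite tuple of functions. By the open mapping theorem, one can choose $\|w\|\le C\|f\|$.

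The operator $V$ is definable. So are linear combinations, products and bounded inverses of definable operators.

Consider next the operator that copies $f$ affinely from one subinterval onto another, with either orientation, and is zero elsewhere. It is definable: introduce the rescaled pieces of $f$ as unknowns, and require that their concatenation be $f$. In particular, reflection is definable, and hence so is $V^*$.

We use the orthonormal basis $e_0=\mathbf 1$, $e_n=\sqrt2\cos\pi nr$. Let $\tilde f$ be the even $2$-periodic extension of $f$. For $q=2,5$ and $\gamma\in[2/5,3/5]$, put

$$Df(r)=f(2r),\qquad W_qf(r)=\tilde f(qr),\qquad \Gamma_\gamma f(r)=\tfrac12\big(\tilde f(r+\gamma)+\tilde f(r-\gamma)\big).$$

Then

$$\|D\|=2^{-1/2},\qquad W_qe_n=e_{qn},\qquad \Gamma_\gamma e_n=\cos(\pi n\gamma)e_n.$$

These operators and $W_q^*$ are linear combinations of copying operators, so they are definable. For $\Gamma_\gamma$ it suffices to cut $f$ at $\gamma$ and, separately, at $1-\gamma$. The resulting system satisfies Remark 1, and its constant $C$ is uniform in $\gamma$.

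**Lemma 2.** *The orthogonal projection $P$ onto the closed span of $\{e_{5^i}:i\ge0\}$ is definable.*

*Proof.* The operator $\Pi_q=I-W_qW_q^*$ retains the indices not divisible by $q$. Put

$$\mathcal N=\Pi_2\big(I-\tfrac15W_5W_2^*\big)^{-1}\Pi_5\big(I-\tfrac15W_2W_5^*\big)^{-1}\Pi_2,$$

$$\mathcal Z=\mathcal N-\pi^2(I-V-V^*)V^*V\Pi_2.$$

Both operators vanish on $e_n$ for even $n$. Let $n=5^ik$ with $k$ coprime to $10$. By the Neumann series, the last three factors of $\mathcal N$ send $e_n$ to $5^{-i}e_{2^ik}$. The first two send this to $25^{-i}e_n$.

Since $V+V^*$ is the projection onto constants, direct integration gives $\pi^2(I-V-V^*)V^*Ve_n=n^{-2}e_n$. Thus

$$\mathcal Ne_n=25^{-i}e_n,\qquad \mathcal Ze_n=25^{-i}(1-k^{-2})e_n.$$

For $k>1$ the factor $1-k^{-2}$ is bounded away from zero. Consequently $g=Pf$ if and only if $g=\Pi_2g$, $\mathcal Zg=0$, and $\mathcal N(f-g)=\mathcal Zw$ for some $w\in H$. $\square$

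### 4.2 Recovering a function from sparse frequencies

The projection $P$ discards most Fourier coefficients. We therefore precede it by an operator that repeats the information at every dyadic scale. For $g\in H$, let $G(r)=(Vg)(2r-1)$, which is supported in $[1/2,1]$, and put

$$Xg=\big(I-\tfrac43D\big)^{-1}G.$$

The operator $X$ is definable because $\frac43<\sqrt2$. Put $\beta=\log_2(3/2)\in\,]0,1[$ and $\varrho=5^{-\beta}$. Define $\psi_i\in H$ by

$$\langle Xg,e_{5^i}\rangle=\varrho^i\langle\psi_i,g\rangle.$$

**Lemma 3.** *There is a continuous map $\Psi:\,]0,+\infty[\,\to H$ with $\Psi(2\zeta)=\Psi(\zeta)$ and $\|\psi_i-\Psi(5^i)\|\to0$. Moreover, the values of*

$$\widetilde\Psi(\zeta)=\sum_{j\ge1}\sin(2\pi5^{-j})\,\Psi(5^{-j}\zeta)$$

*span a dense subspace of $H$.*

*Proof.* Write $\hat h(\zeta)=\sqrt2\int_0^1h(r)\cos\pi\zeta r\,dr$. Integration by parts gives $|\hat G(\zeta)|\le C\|g\|/(1+\zeta)$. Hence

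$$\langle\Psi(\zeta),g\rangle=\sum_{k\in\mathbb Z}(2^{-k}\zeta)^\beta\,\hat G(2^{-k}\zeta)$$

defines a continuous map, invariant under doubling. The terms with $k\ge0$ sum to $\zeta^\beta\widehat{Xg}(\zeta)$. The remaining terms sum to $O(\zeta^{\beta-1})\|g\|$ as $\zeta\to\infty$. This proves the first assertion.

Suppose that $g$ is orthogonal to all values of $\widetilde\Psi$, and let $a=\sup_\zeta|\langle\Psi(\zeta),g\rangle|$. Isolating the term $j=1$ gives

$$a\sin(2\pi/5)\le a\sum_{j\ge2}2\pi5^{-j}=\pi a/10.$$

Thus $a=0$.

The functions $\sum_{|k|\le n}(4/3)^kG(2^k|r|)$ converge pointwise and are dominated by $C|r|^{\beta-1}$. Their Fourier transforms are dominated by $C|\zeta|^{-\beta}$, and tend to zero for $\zeta\ne0$ because $a=0$. Both convergences therefore hold for tempered distributions, so the first limit vanishes. On $]1/2,1[$ that limit equals $G$. Hence $g=0$. $\square$

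### 4.3 The choice of the parameter

Consider the following equation for $w_0\in H$:

$$(I-\Gamma_\gamma)w_0=(I-\varrho W_5)^{-1}\Gamma_\gamma PXg.\tag{7}$$

Isolated digits of the parameter will build prescribed functionals of $g$ on the right. Long runs of digits will create small divisors on the left.

**Lemma 4.** *There is an absolute constant $C$ with the following property. For every sequence $(\ell_k)_{k\ge1}$ in $H$, there is $\gamma\in[2/5,3/5]$ such that, for all $g\in H$:*

*(a) if (7) is solvable, then $\langle\ell_k,g\rangle\to0$;*

*(b) if $\sum_k\langle\ell_k,g\rangle^2<\infty$, then (7) has a solution with $\|w_0\|^2\le C\big(\|g\|^2+\sum_k\langle\ell_k,g\rangle^2\big)$.*

*Proof.* **1. Reduction to digits.** Given digits $d_j\in\{-1,0,1\}$ with $d_1=0$, put

$$x_i=\sum_{j\ge1}d_{i+j}5^{-j},\qquad \gamma=\tfrac12-2x_0\in[2/5,3/5].$$

Since $5^i\equiv1\pmod4$, we have $\cos(\pi5^i\gamma)=\sin2\pi x_i$.

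Let $r_i$ be the number of consecutive ones starting at $d_{i+1}$; it will always be finite. Then $5^{-r_i-1}\le\frac14-x_i\le\frac125^{-r_i}$, so

$$\delta_i:=1-\sin2\pi x_i=2\sin^2\pi\big(\tfrac14-x_i\big)\asymp25^{-r_i}.\tag{8}$$

Here $\asymp$ means comparable up to absolute constants.

Put $Y_i=\sum_{j=0}^i\sin(2\pi x_j)\psi_j$ and $M=\sup_j\|\psi_j\|<\infty$. The right side of (7) is $\sum_i\varrho^i\langle Y_i,g\rangle e_{5^i}$. Thus (7) is solvable exactly when

$$E(g)=\sum_{i\ge0}\varrho^{2i}\delta_i^{-2}\langle Y_i,g\rangle^2<\infty,$$

and $E(g)$ is then the least value of $\|w_0\|^2$.

**2. The effect of an isolated digit.** For a finite word of digits, continued by zeros, let $Y$ be the eventual value of $Y_i$. Suppose the word has length $n_0$. Append zeros, and then a digit $d=\pm1$ at position $n$.

Each $x_j$ with $j<n$ increases by $d5^{j-n}$. The indices $j<n_0$ change $Y$ by $O(5^{n_0-n})$. The other indices contribute

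$$d\sum_{j=1}^{n-n_0}\sin(2\pi5^{-j})\psi_{n-j}.$$

By Lemma 3, the total change is $d\widetilde\Psi(5^n)+o(1)$ as $n\to\infty$. Now $\widetilde\Psi$ is continuous and invariant under doubling, and $\log_25$ is irrational. So we can make this change arbitrarily close to any prescribed $\pm\widetilde\Psi(\zeta)$.

**3. Construction of the digits.** Start with the word $d_1=0$. At stage $k$, let $Y^0$ be the value of $Y$ for the current word. By Lemma 3, there is a rational combination $\ell'$ of values of $\widetilde\Psi$ with $\|\ell'-\ell_k\|\le2^{-k}$. Choose a common denominator $N_k$ of its coefficients with

$$N_k\ge2^k(\|Y^0\|+1+2M).$$

Then $N_k\ell'$ is a finite sum of vectors $\pm\widetilde\Psi(\zeta)$. Using step 2, append nonzero digits, separated by zeros, so that $\|Y-Y^0-N_k\ell'\|\le1$.

Append at least one more zero, reaching a length $n_k$ with $N_k\varrho^{n_k}\le1$. Choose an integer $L_k\ge0$ such that

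$$1\le N_k\varrho^{n_k}25^{L_k}<25.\tag{9}$$

End the stage by appending $L_k$ ones and a zero.

**4. Estimates.** The digits after position $n_k$ change $x_j$, for $j\le n_k$, by at most $5^{j-n_k}/4$. They therefore change $Y_{n_k}$ by at most $2M$. Since $\|Y_{i+1}-Y_i\|\le M$, the final digit sequence satisfies

$$\|Y_{n_k+j}/N_k-\ell_k\|\le(2+jM)2^{-k}\qquad(j\ge0).\tag{10}$$

For $0\le j\le L_k$ we have $r_{n_k+j}=L_k-j$. By (8) and (9), the term of $E(g)$ with index $n_k+j$ is comparable to

$$(\varrho/25)^{2j}\,\langle Y_{n_k+j}/N_k,g\rangle^2.$$

Taking $j=0$ and using (10) proves (a).

Again by (10), the sum of these terms over $0\le j\le L_k$ is at most $C(\langle\ell_k,g\rangle^2+4^{-k}\|g\|^2)$. Every index outside these blocks has $r_i\le1$. Such indices contribute at most

$$C\sum_i\varrho^{2i}(i+1)^2M^2\|g\|^2.$$

This proves (b). $\square$

**Theorem 1.** *Let $c>0$. There is a family of systems $\Sigma_\gamma$, $\gamma\in[2/5,3/5]$, in unknowns $(U_1,U_2,w)$, which satisfies Remark 1 and has the following property.*

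*For every sequence of tests $\alpha_k$ on $\mathcal T\times H^2$, there is $\gamma$ such that, for all $\tau\in\mathcal T$, the pair $(U_1,U_2)$ extends to a solution of $\Sigma_\gamma$ exactly when $\alpha_k(\tau,U_1,U_2)=0$ for all $k$. In that case one can take $\|w\|\le c(1+\|U_1\|+\|U_2\|)$.*

*Proof.* Let $U^\sharp$ consist of affine copies of $U_1$, $U_2$ and $\mathbf 1$ on the three thirds of $]1/2,1[$. The system $\Sigma_\gamma$ consists of

$$g=U^\sharp+(\tau/T)Dg,$$

equation (7), and the equations defining the operators in (7). The tuple $w$ contains $g$, $w_0$ and all auxiliary unknowns.

We have $g=\sum_{j\ge0}(\tau/T)^jD^jU^\sharp$, and the summands have disjoint supports. Hence every test with polynomial coefficients in $\tau$ equals $\langle\ell,g\rangle$ for some $\ell\in H$ independent of $\tau$.

Relist the tests so that each occurs infinitely often. By the Weierstrass theorem, choose $\ell_k$ such that, for all arguments,

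$$|\langle\ell_k,g\rangle-\alpha_k(\tau,U_1,U_2)|\le2^{-k}(1+\|U_1\|+\|U_2\|).$$

Take $\gamma$ from Lemma 4. If the system is solvable, part (a) forces every test to vanish. If every test vanishes, part (b) gives a solution with $\|w\|\le C(1+\|U_1\|+\|U_2\|)$, where $C$ is independent of the tests. Finally, replace $w$ by $(C/c)w$ in the equations. $\square$

## 5 The pessimistic bilevel problem

We first convert a nonzero signal into a cost for the leader.

**Lemma 5.** *Adjoin $\dot z=v_0$, $z(0)=0$, to a network. For fixed $(s,\tau,U)$ and $\varepsilon>0$, minimize*

$$K_0+s^2K_1+(y+z(\tau))^2+\int_0^\tau(z^2+\varepsilon v_0^2)\,dt.$$

*If $\xi=0$, then $v_0=0$. Otherwise $v_0\ne0$, and $\int_0^\tau v_0^2\to\infty$ as $\varepsilon\to0$.*

*Proof.* Put $k=\varepsilon^{-1/2}$. By (6), the adjoined part has compliance $\kappa'=k\tanh k\tau$. By (5),

$$z(\tau)=-\frac{\kappa'\xi}{1+\kappa+\kappa'},$$

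which tends to $-\xi$ as $\varepsilon\to0$. Moreover $z(t)=z(\tau)\sinh kt/\sinh k\tau$. Using $\cosh\ge\sinh$, we obtain $\int_0^\tau v_0^2\ge kz(\tau)^2/2$. The assertions follow. $\square$

### 5.1 The case $\sigma=pe$: three followers

**Theorem 2.** (UNIVERSALITY) *Let $0<\eta\le1$. There is a family $(P_\gamma)$, $\gamma\in[2/5,3/5]$, of problems $(PB)_{pe}$ with three followers and $S=0$, whose matrices are constant in time, of fixed dimensions, and polynomial in $\gamma$, with the following property.*

*Let $F=\sup_k\alpha_k^2$, where the $\alpha_k$ are any tests on $\mathcal T\times H$. Then there is $\gamma$ such that, for every $(\tau,f)\in\mathcal T\times H$:*

*(a) $\mathcal J(\tau,f,U')\in\{F(\tau,f),+\infty\}$ for all $U'\in H^{m-1}$;*

*(b) $\mathcal J(\tau,f,U')=F(\tau,f)$ for some $U'$ with $\|U'\|\le\eta(1+\|f\|)$.*

*Proof.* **1. The family.** Apply Proposition 2 to the systems of Theorem 1 with $c=\eta/4$. The leader's control is $U=(f,U_2,w)$. Adjoin five states, all starting at zero:

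$$\dot z=v_0,\qquad \dot y_j=z_j-u_2,\quad \dot z_j=v_j\quad(j=1,2).$$

Define

$$J_2=K_0+(y+z(\tau))^2+\int_0^\tau(z^2+y_1^2+y_2^2)\,dt,$$

$$J_1=J_2+\int_0^\tau(v_0^2+v_1^2+4v_2^2)\,dt,\qquad J_3=J_2+K_1,$$

$$J_l=\int_0^\tau\big(v_0^2+9(v_1-v_2)^2\big)\,dt.$$

The control weight in $J_1$ is positive definite, as required.

The scalarized problem separates into the problem of Lemma 5, with $s^2=\theta_3$ and $\varepsilon=\theta_1$, and two problems for $v_1$ and $v_2$. For each $s\in\,]0,1[$ we can let $\theta_1\to0$ within $\Theta_{pe}$. Hence $\mathcal J=+\infty$ unless $U$ solves $\Sigma_\gamma$. If $U$ solves it, then $v_0=0$ for all $\theta$.

**2. Separated scales.** The function

$$q(a)=\Big(\frac{9a}{(1+a)(1+4a)}\Big)^2\qquad(a>0)$$

has maximum $q(1/2)=1$ and tends to zero at $0$ and at $\infty$.

Relist the $\alpha_k$ so that each occurs infinitely often. The compact injective operator $(V^2)^*V^2$ has an orthonormal basis of eigenvectors. Their eigenvalues tend to zero, and so do their images under $V$.

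We select distinct eigenvectors $h_k$ inductively, with eigenvalues $\nu_k$. Write $q_k(a)=q(a/\nu_k)$, and let $I_k=\{a>0:q_k(a)\ge2^{-k}\}$, a compact set. We require

$$\sqrt T\,|\alpha_k(\tau,f)|\,\|Vh_k\|\le2^{-k-1}\eta(1+\|f\|)\quad\text{for all }(\tau,f).\tag{11}$$

For each $j<k$, we also require $q_k\le4^{-k}$ on $I_j$ and $q_j\le4^{-k}$ on $I_k$. All these conditions hold when $h_k$ is sufficiently far along the basis.

They imply

$$\sum_{k\ge1}(1-2^{-k})q_k(a)\le1\qquad(a>0).\tag{12}$$

Indeed, if $a$ lies in no $I_k$, the sum is at most $\sum2^{-k}=1$. If $a\in I_k$, the terms other than the $k$th sum to at most $k4^{-k}\le2^{-k}$.

**3. The parameter.** Consider the relation

$$U_2=\sqrt\tau\sum_{k\ge1}\sqrt{1-2^{-k}}\;\alpha_k(\tau,f)\,Vh_k.\tag{13}$$

By (11), the series converges uniformly for $\tau\in\mathcal T$ and bounded $f$. Taking inner products with the $e_n$ therefore expresses (13) as the vanishing of countably many tests.

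By Theorem 1, we can choose $\gamma$ so that $(f,U_2)$ extends to a solution of $\Sigma_\gamma$ exactly when (13) holds. Then $\|U_2\|\le\frac\eta2(1+\|f\|)$, and some extension satisfies $\|(U_2,w)\|\le\eta(1+\|f\|)$.

**4. The objective.** It remains to show that $\mathcal J=F$ on solutions of $\Sigma_\gamma$. Put $a=\theta_1/\tau^4$, $c_1=1$ and $c_2=4$. The rescaled control $\tilde v_j=v_j(\tau\,\cdot)$ minimizes

$$\|V^2\tilde v_j-\tau^{-1}VU_2\|^2+c_ja\|\tilde v_j\|^2.$$

The normal equation and (13) give

$$\tilde v_j=\frac1{\sqrt\tau}\sum_k\frac{\sqrt{1-2^{-k}}\;\alpha_k(\tau,f)}{1+c_ja/\nu_k}\,h_k.$$

Therefore

$$\hat J_l=9\tau\|\tilde v_1-\tilde v_2\|^2=\sum_k(1-2^{-k})\,q_k(a)\,\alpha_k(\tau,f)^2.$$

By (12), $\mathcal J\le F$. For large $k$, the choice $a=\nu_k/2$ is admissible and gives $\mathcal J\ge(1-2^{-k})\alpha_k^2$. Each test occurs infinitely often, so $\mathcal J\ge F$. $\square$

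We now obtain the converses of Proposition 1(b) and (c).

**Corollary 1.** (VALUE FUNCTIONS) *Fix $R>0$ and $0<\eta\le\min(1,R/\sqrt T)$. The value functions of the problems $(P_\gamma)$ are exactly the lower semicontinuous functions $\mathcal T\to[0,+\infty]$.*

*Proof.* Such a function is a countable supremum of nonnegative continuous functions $\varphi_k$. Apply Theorem 2 to $\alpha_k(\tau,f)=\sqrt{\varphi_k(\tau)}$. For $f=0$, the control in (b) is admissible. The reverse inclusion is Proposition 1(b). $\square$

**Corollary 2.** (SOLUTION SETS) *A set $\mathcal C\subset\mathcal T\times H$ is the projected solution set of some $(P_\gamma)$, for some $R$, if and only if it is nonempty, compact in $\mathcal T\times(H,\mathrm{weak})$, and has convex sections $\mathcal C_\tau$.*

*Proof.* Necessity is Proposition 1(c). For sufficiency, note that $\mathcal C$ is bounded, and let $(\tau_0,f_0)\notin\mathcal C$. Separation gives a continuous affine functional $\alpha$ on $H$ with $\alpha(f_0)>1$ and $|\alpha|<1$ on $\mathcal C_{\tau_0}$. If that section is empty, take $\alpha=2$.

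By compactness, $|\alpha|<1$ on $\mathcal C_\tau$ for all $\tau$ near $\tau_0$. Multiplying by a continuous cutoff in $\tau$, we get a test of modulus at most $1$ on $\mathcal C$ which exceeds $1$ on a norm neighborhood of $(\tau_0,f_0)$.

Countably many such neighborhoods cover the complement of $\mathcal C$. Use the corresponding tests together with the constant test $1$. Then $F=1$ on $\mathcal C$ and $F>1$ elsewhere. Theorem 2 gives the result for all sufficiently large $R$. $\square$

**Corollary 3.** (STRONGLY CONVEX LEADER) *Replace $S=0$ by $S=I$ in $(P_\gamma)$. For every $(\tau^*,f^*)\in\mathcal T\times H$ there is $\gamma$ such that, for large $R$, the problem has a unique solution and a finite value. The objective is finite only when $\tau=\tau^*$ and $U_1=f^*$.*

*Proof.* Use the tests $j(\tau-\tau^*)$ and $j\langle e_n,f-f^*\rangle$, for $j\ge1$ and $n\ge0$. Then $F$ vanishes at $(\tau^*,f^*)$ and is infinite elsewhere. Changing $S$ adds $\tau\|U\|^2$ to $\mathcal J$. Proposition 1 gives existence, and strict convexity gives uniqueness. $\square$

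REMARK 2. We may choose $f^*$ outside $L_q(I)$ for every $q>2$ and every interval $I\subset\,]0,1[$. For example, take $\sum_k2^{-k}h(\cdot-r_k)$, where $(r_k)$ is dense in $]0,1[$ and $h(r)=r^{-1/2}/|\log r|$ on $]0,1/2[$, extended by zero. Then every bounded control has infinite objective, although the minimum is finite. Thus the Lavrentiev phenomenon occurs with constant coefficients and a strongly convex leader.

REMARK 3. At the solution $\bar u$ of Corollary 3, we have $v_0=0$ and $v_1=v_2$ for all $\theta$. Hence $\nabla_u\hat J_l=2\bar u$ on $[0,\tau^*]$ for every weight. The condition $\nabla_u\hat J_l+\mu\bar u=0$ with $\mu\ge0$, of [4, Theorems 9 and 10], fails whenever $f^*\ne0$. It therefore does not extend to proper efficiency, even after averaging over the weights as in minimax control [10].

### 5.2 The case $\sigma=we$: two followers

**Theorem 3.** *There is a family of problems $(PB)_{we}$ with two followers and $S=0$, whose matrices are constant in time, of fixed dimensions, and polynomial in $\gamma$, with the following property. For every nonempty compact $\mathcal K\subset\mathcal T$ and every $f^*\in H$, there is $\gamma$ such that, for large $R$, the projected solution set is $\mathcal K\times\{f^*\}$.*

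*Proof.* Take the network of $\Sigma_\gamma$, adjoin $\dot z=v_0$ with $z(0)=0$, and put

$$J_1=K_0+(y+z(\tau))^2+\int_0^\tau(z^2+v_0^2)\,dt,\qquad J_2=J_1+K_1,\qquad J_l=\int_0^\tau v_0^2\,dt.$$

Both followers have positive definite control weights.

For $0<\theta_2<1$, Lemma 5 applies with $s^2=\theta_2$ and $\varepsilon=1$. The two extreme weights do not change $\mathcal J$, because $\hat J_l$ is continuous in $\theta$. Hence $\mathcal J\ge0$, with equality exactly on the solutions of $\Sigma_\gamma$.

Now apply Theorem 1 to the tests $\operatorname{dist}(\tau,\mathcal K)$, $\langle e_n,U_1-f^*\rangle$ and $\langle e_n,U_2\rangle$. Its bound on $w$ makes the resulting controls admissible for large $R$. $\square$

With $f^*$ as in Remark 2, every optimal control is essentially unbounded on every subinterval of $[0,\tau]$. Thus no solution satisfies the continuity hypothesis of [4, Theorem 10].

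## 6 Sharpness of the hypotheses

Theorem 2 can make the objective finite for just one first component. This is impossible with two followers.

**Proposition 3.** *Let $p=2$ and $\sigma=pe$, with constant matrices in (1) and (2). There is a nonzero real polynomial $d$ with the following property. If $u$ has finite pessimistic objective at time $\tau$, then so does $u+d(\partial_t)\chi$, for every $\chi\in C_c^\infty(]0,\tau[;\mathbb R^m)$.*

*Proof.* Consider the matrix equations

$$zX=AX+B_fY+B_l,\qquad -z\Lambda=A^T\Lambda+Q_2X,\qquad R_2Y+B_f^T\Lambda=0.$$

Let $z$ be purely imaginary and not an eigenvalue of $A$, and put $G=(zI-A)^{-1}$. The equations reduce to

$$(R_2+B_f^TG^*Q_2GB_f)Y=-B_f^TG^*Q_2GB_l.$$

This is the normal equation of a finite-dimensional least squares problem, so it is solvable. Solvability for infinitely many $z$ implies, by comparing ranks, solvability over $\mathbb R(z)$. Let $d$ be a common denominator of a solution.

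Apply the differential operators $(dX)(\partial_t)$, $(dY)(\partial_t)$ and $(d\Lambda)(\partial_t)$ to $\chi$. We obtain a compactly supported state, control $v^0$ and adjoint. They satisfy the first order conditions for minimizing $J_2$ with $x_0=0$ and leader control $d(\partial_t)\chi$. By convexity, $v^0$ minimizes $J_2$.

Let $v_\theta$ be the response to the same data. We have

$$\theta_1J_1(v_\theta)+\theta_2J_2(v_\theta)\le\theta_1J_1(v^0)+\theta_2J_2(v^0),$$

and therefore $J_1(v_\theta)\le J_1(v^0)$. Since $R_1$ is positive definite, these responses and their states are bounded uniformly in $\theta$.

Responses are linear in $(x_0,u)$, and $J_l^{1/2}$ is a seminorm. The triangle inequality finishes the proof. $\square$

Finally, the leader in Theorem 3 cannot be made strongly convex by adding a control penalty. This separates weak efficiency from the situation of Corollary 3.

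**Proposition 4.** *Let $\sigma=we$, and suppose that $S(t)$ is positive definite for all $t$. If $(\tau,\bar u)$ is a solution, then $\bar u$ has a continuous representative on $[0,\tau]$.*

*Proof.* Let $x^u$ solve $\dot x=Ax+B_lu$, $x(0)=0$, and put $Lu=(x^u,x^u(\tau))\in L_2^n\times\mathbb R^n$. The followers' problem depends on $u$ only through $Lu$. Thus

$$\mathcal J=\langle Su,u\rangle+\Phi(Lu),$$

where $\Phi$ is a maximum of convex quadratic functions over the compact set $\Theta_{we}$. The function $\Phi$ is bounded on bounded sets, hence continuous.

The sum and chain rules of convex analysis give

$$(2S+\mu I)\bar u=-L^*\zeta$$

for some $\mu\ge0$ and $\zeta\in\partial\Phi(L\bar u)$. The function $L^*\zeta$ is $B_l^T$ times an absolutely continuous adjoint. Since $2S+\mu I$ is continuous and invertible, $\bar u$ is continuous. $\square$

REMARK 4. Our constructions prescribe one component of the leader's control, and the others are auxiliary. The dimensions are fixed but large, and we have not tried to minimize them. No stability under perturbation of the matrices is claimed.
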